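# How far can the power of uniform inductive learners be increased?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to learn that class. Zilles has shown how such learners can be made more powerful. We ask whether an effective sequence of improvements can reach every solvable learning problem.

Except where a single learner already suffices, it cannot. For explanatory and behaviourally correct learning, we characterize the families that one such sequence can reach, among those containing all finite classes. They are the families covered by an effective list of confident learners. This excludes even the functions of finite support.

Every solvable problem is reached, however, if sequences of improvements may in turn be improved. We determine the exact number of nested rounds for every criterion and each of the three uniform models in Zilles's paper. In the basic model it is two for explanatory learning, and three for behaviourally correct learning and for every mind change bound. For behaviourally correct learning with anomalies in the restricted model it is five.

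## 1 Introduction

Inductive inference studies machines that read more and more values of a recursive function and try to find a program for it [9]. A class of functions is a *learning problem*, and the problem is *solvable* if one machine succeeds on all its members. In *uniform learning* a single meta-learner is in charge of many problems, and a description tells it which one is at hand. There are three models, according to the hypothesis space:

- in the *restricted* model it is the numbering given by the description;
- in the *basic* model it is a fixed acceptable numbering;
- in the *extended* model it may depend on the description in an arbitrary way.

With a few exceptions, no meta-learner solves all solvable problems [18]. Zilles [20] investigated how a meta-learner can be improved, by merging it with another one or by relaxing its success criterion. Such a step enlarges the set of descriptions handled, and further steps may follow. So it is natural to ask:

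*Is there an effective sequence of meta-learners, responsible for larger and larger sets of descriptions, that reaches every solvable problem?*

There are reasons to expect one. If the sequence need not be effective, its $k$-th member can store learners for the first $k$ solvable problems. If the sets need not grow, one can list all meta-learners. Moreover, the counterexamples in [20] use finite classes, and a method of Freivalds and Wiehagen [8] gives an effective ascending sequence that learns all finite classes in the limit.

Nevertheless the answer is negative. Consider a family of classes that contains all finite classes. We prove that a sequence of explanatory meta-learners reaches all descriptions of its members if and only if the family is covered by an effective list of learners that converge on *every* recursive function. In that case the descriptions can be ignored altogether. The same holds for behaviourally correct learning, with a suitable notion of convergence.

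This leads to a second question. Call the passage to an effective ascending union one *round* of improvement. The results of first rounds can again be arranged in an effective ascending sequence, and so on. How many rounds are needed to reach all solvable problems? Equivalently, how many parameters does a universal meta-learner need, if each parameter merely has to be large enough for the problem and for the preceding parameters?

We determine this number for all inference types and all three models of [20]. The values that occur are $0$, $2$, $3$ and $5$. For the basic model we also determine how much a relaxation of the criterion saves.

Earlier negative results on the synthesis of learners [1,11,14,18] concern a single synthesizer, and so do the uniform separations in [19,20]. In the present terms, results of this kind say that zero rounds do not suffice. Improvements of non-uniform learners are studied by Case, Chen and Jain [6] and by Jain, Kötzing and Stephan [10]. Minicozzi [12] showed that reliable learners can be merged along effective infinite unions. Iterated limits go back to Schubert [16]. The complexity of learning has been measured by index sets, as in Beros [3], and by Weihrauch degrees, as in Brattka [5].

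Our upper bounds also start from a count of quantifiers. The lower bounds need more, because the meta-learners in an ascending sequence need not converge as programs. The two questions above seem not to have been considered before.

Sections 2 and 3 provide definitions and tools. Section 4 treats a single round, and Section 5 determines the exact numbers of rounds.

## 2 Preliminaries

### 2.1 Notations

For recursion theory see [17]. A *recursive* function is total, and a *numbering* $\psi$ is a two-place partial-recursive function, viewed as a list $\psi_0,\psi_1,\dots$ We fix an acceptable numbering $\tau$. Tuples are coded by recursive bijections $\langle\cdot\rangle$.

Finite sequences $\sigma,\alpha$ are identified with finite functions, $|\sigma|$ is the length of $\sigma$, and $f[n]=(f(0),\dots,f(n))$. Expressions such as $\sigma0^\infty$ denote functions by their sequences of values. The quantifiers $\forall^\infty$ and $\exists^\infty$ mean "for almost all" and "for infinitely many".

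We use three standard facts.

**(R1)** If $e$ is partial-recursive in $\emptyset^{(q)}$, $q\ge1$, then there is a recursive $h$ such that $e(d)=\lim_{k_1}\cdots\lim_{k_q}h(d,k_1,\dots,k_q)$ for all $d$ in the domain of $e$, with all inner limits existing.

**(R2)** From a $\Pi_2$ statement one can compute an r.e. set that equals $\mathbb N$ iff the statement is true. From a $\Sigma_3$ statement one can compute an r.e. set that is cofinite iff the statement is true. By relativization, every $\Pi_{q+2}$ statement, $q\ge 1$, can effectively be written as $\exists^\infty t\,B(t)$ with $B\in\Pi_q$.

**(R3)** By the recursion theorem, with parameters and in its double form, an effective construction may use indices of the objects it defines.

Let $G$ be a $\Pi_2$ statement $\forall x\exists y\,Q(x,y)$ with $Q$ recursive, and let $\theta$ be partial-recursive. Then $\theta|G$ denotes the restriction of $\theta$ to those $x$ with $\forall x'\le x\,\exists y\,Q(x',y)$. It equals $\theta$ if $G$ is true, and it is a finite subfunction of $\theta$ otherwise. If $G$ is $\Pi_1$ and $\theta$ is total, the domain of $\theta|G$ is uniformly decidable.

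The *amalgam* of a finite set of programs is a $\tau$-program, computed from that set, which runs all its members in parallel and returns the first result.

### 2.2 Inductive inference models

An *inductive inference machine* (IIM) is a partial-recursive map from non-empty finite sequences to natural numbers or the sign "?". Let $S_0,S_1,\dots$ be an acceptable enumeration of all IIMs.

**Definition 1** *Let $f$ be recursive, $\psi$ a numbering and $N$ an IIM such that all $p_n=N(f[n])$ are numbers. With respect to $\psi$, the IIM $N$*

- *$Ex$-learns $f$ if $(p_n)$ converges to a $\psi$-program for $f$;*
- *$Bc$-learns $f$ if $\psi_{p_n}=f$ for almost all $n$;*
- *$Bc^*$-learns $f$ if, for almost all $n$, $\psi_{p_n}(x)=f(x)$ for almost all $x$.*

*The following criteria require $Ex$-learning and, for every $n$, a further condition.*

- *$Total$: $\psi_{p_n}$ is total.*
- *$Cex$: $\psi_{p_n}$ is not a proper subfunction of $f$.*
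- *$Cons$: $\psi_{p_n}(x)=f(x)$ for all $x\le n$. Then $p_n$ is called consistent for $f[n]$.*
- *$Conf$: for all $x\le n$, $\psi_{p_n}(x)$ is undefined or equals $f(x)$. Then $p_n$ is called conform for $f[n]$.*

*Finally, $Ex_m$-learning is $Ex$-learning in which finitely many signs "?" may come first and the hypothesis is changed at most $m$ times afterwards.*

An IIM learns a class if it learns all its members. The default hypothesis space is $\tau$. Each criterion $I$ also denotes the collection of $I$-learnable classes, and $\mathbb I$ is the set of these criteria. The inclusions among them are exactly those generated by

$$Ex_0\subset Ex_1\subset\dots\subset Ex\subset Bc\subset Bc^*,$$
$$Ex_0\subset Total\subset Cons\subset Conf\subset Ex,\qquad Total\subset Cex\subset Ex,$$

see [20, Theorem 8]. Note that a $Total$-learner is a $Cex$-learner and a $Cons$-learner is a $Conf$-learner.

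For $Ex$, $Bc$ and $Bc^*$, an IIM can effectively be made total and number-valued without loss. On $f[n]$, repeat the hypothesis for the longest initial segment on which it has returned a number within $n$ steps, and return $0$ if there is none.

A *predictor* is a partial-recursive map $P$ from non-empty finite sequences to numbers. It *predicts* $f$ if $P(f[n])=f(n+1)$ for almost all $n$. An *error* of $P$ on $f$ is an $n$ for which $P(f[n])$ is defined and differs from $f(n+1)$.

For an IIM $N$ let $P_N(\sigma)=\tau_{N(\sigma)}(|\sigma|)$. For a predictor $P$ let $N_P(\sigma)$ be a program that copies $\sigma$ and continues by iterating $P$. The definitions give the following observation of Podnieks [15].

**Fact 2** *If $N$ $Bc$-learns $f$, then $P_N$ predicts $f$. If $P$ predicts $f$, then $N_P$ $Bc$-learns $f$. Moreover $P_{N_P}=P$.*

## 3 The model of iterated improvement

### 3.1 Definitions

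As in [20], fix a three-place acceptable numbering $\varphi$. Each number $d$ describes the numbering $\varphi^d$ and its *recursive core*

$$R_d=\{\varphi^d_i\mid \varphi^d_i\text{ is total}\}.$$

A *meta-IIM* $M$ assigns to each $d$, effectively, an IIM $M_d$.

**Definition 3** *Let $I\in\mathbb I$ and let $T$ be one of the uniform types $resUniI$, $UniI$, $extUniI$. An IIM $T$-solves $d$ if it $I$-learns $R_d$ with respect to $\varphi^d$, to $\tau$, or to some numbering, respectively. A meta-IIM $M$ $T$-solves $d$ if $M_d$ does. The set of all $d$ that some IIM $T$-solves is denoted by $Sol(T)$.*

In the notation of [20], $D\in T$ means that one meta-IIM $T$-solves all $d\in D$. Every numbering can be translated into $\tau$, so

$$Sol(resUniI)\subseteq Sol(UniI)=Sol(extUniI)=\{d\mid R_d\in I\}.$$

If $R_d$ is finite, then $d\in Sol(T)$ for every $T$, since a learner can store one $\varphi^d$-program for each member of the core.

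An *$n$-array* is a family $(M^{k_1,\dots,k_n})$ of meta-IIMs whose programs can be computed from $k_1,\dots,k_n$. A $0$-array is a single meta-IIM.

**Definition 4** *A $0$-array $T$-exhausts a description set $D$ if it $T$-solves every $d\in D$. An $(n+1)$-array $T$-exhausts $D$ if $D$ is the union of sets $D_0\subseteq D_1\subseteq\dots$ such that, for each $k$, the $n$-array obtained by fixing the first parameter to $k$ $T$-exhausts $D_k$.*

*The $T$-rank of $D$ is the least $n$ such that some $n$-array $T$-exhausts $D$. The $T$-rank of $Sol(T)$ is denoted by $\rho(T)$.*

Thus rank $0$ is uniform learnability, and the first question of the introduction is whether $\rho(T)\le1$.

**Lemma 5** *An $n$-array $T$-exhausts $D$ iff every $d\in D$ satisfies*

$$\forall^\infty k_1\cdots\forall^\infty k_n\;\;[\,M^{k_1,\dots,k_n}\ T\text{-solves }d\,].\tag{$*$}$$

*Proof.* Use induction on $n$. If the array exhausts $D$, each $d\in D$ lies in almost all $D_k$, which gives $(*)$. Conversely, let $D_k$ consist of those $d\in D$ for which the part of $(*)$ after the first quantifier holds for all $k_1\ge k$. □

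We use this form from now on. It shows that passing to a subset does not raise the rank. Neither does passing from the restricted to the basic model, or from the basic to the extended model.

**Example 6** *The set $\{d\mid R_d\text{ is finite}\}$ has $UniEx$-rank $1$.*

*Proof.* Following [8], let $M^k_d(f[n])$ be the amalgam of those of $\varphi^d_0,\dots,\varphi^d_k$ that are not seen, within $n$ steps, to contradict $f[n]$. This IIM $Ex$-learns all total functions among $\varphi^d_0,\dots,\varphi^d_k$. The rank is not $0$, because even the set of descriptions of singleton cores is not in $UniBc$ [20, Example 16]. □

### 3.2 Helpful results

For several types, one limit can be computed while learning. The idea is the one behind the merging results in [20, Theorems 17 and 18].

**Lemma 7** *Let $T$ be $resUniI$ or $UniI$ with $I\in\{Cons,Ex,Bc,Bc^*\}$, or $UniI$ with $I\in\{Total,Cex\}$, or $extUniI$ with $I=Conf$. Let $\psi=\varphi^d$ in the restricted model and $\psi=\tau$ otherwise.*

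*From a program for a recursive function $h$ one can compute a meta-IIM that $T$-solves every $d$ for which $e=\lim_s h(d,s)$ exists and $S_e$ $I$-learns $R_d$ with respect to $\psi$.*

*Proof.* Write $e_s=h(d,s)$. On input $f[n]$, search for the least $s\ge n$ such that $S_{e_s}(f[n])$ returns a number $p$ within $s$ steps. If $I=Cons$, also require that $p$ is verified within $s$ steps to be consistent for $f[n]$. For $f\in R_d$ the search terminates. For large $n$ it yields $e_s=e$ and $p=S_e(f[n])$.

If $I\in\{Cons,Ex,Bc,Bc^*\}$, return $p$.

If $I\in\{Total,Cex\}$, let $s'$ be least with $e_{s'}=\dots=e_s$. Return the following program, computed from $d$, $p$ and $s'$. On input $x$ it simulates $\tau_p(x)$, but it outputs $0$ if it first finds some $t>s'$ with $e_t\ne e_{s'}$. If such a $t$ exists, the program is total, which both criteria permit. Otherwise $e_s=e$, and the program is equivalent to $S_e(f[n])$. Both $p$ and $s'$ converge as $n$ grows.

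If $T=extUniConf$, return $\langle e_s,p\rangle$. Use the hypothesis space $\eta$ in which $\eta_{\langle e,p\rangle}=\tau_p$ and $\eta_{\langle e',p\rangle}$ is empty for $e'\ne e$. An empty hypothesis is always conform. □

The next lemma copies a given core unless a counterexample to a whole sequence of learners turns up, in the manner of the proof of the Rice–Shapiro theorem. For a predicate $F(e,i)$, we write $F(M^k_d,i)$ when $e$ is the $S$-index of $M^k_d$ computed from $k$ and $d$.

**Lemma 8** *Let $(M^k)$ be a $1$-array, and let $F(e,i)$ be a $\Pi_2$ predicate that implies that $\tau_i$ is total. From any $a$ one can compute a description $d$ satisfying one of the following.*

*(a) $R_d$ is finite and contains some $\tau_i$ with $\forall^\infty k\,F(M^k_d,i)$.*

*(b) $R_d=R_a$, and no $i$ satisfies $\forall^\infty k\,F(M^k_d,i)$.*

*If $\varphi^a$ is total, then in addition $d\in Sol(resUniCons)$.*

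*Proof.* By (R3) we may use $d$. For $w=\langle i,k_0\rangle$, let $H(w)$ be the $\Pi_2$ statement $\forall k\ge k_0\,F(M^k_d,i)$. The statement "no $w<t$ satisfies $H$" is $\Sigma_2$. Write it as $\exists u\,G(t,u)$ with $G\in\Pi_1$, and define

$$\varphi^d_{2\langle t,u\rangle}=\varphi^a_t\,|\,G(t,u),\qquad \varphi^d_{2\langle w,u\rangle+1}=\tau_i\,|\,(H(w)\wedge G(w,u))\quad\text{for }w=\langle i,k_0\rangle .$$

If there is a least $w=\langle i,k_0\rangle$ with $H(w)$, then $R_d$ consists of $\tau_i$ and the total $\varphi^a_t$ with $t\le w$. This is (a). Otherwise (b) holds.

The last claim is clear in case (a). In case (b) with $\varphi^a$ total, consistency of an even program with given data is decidable. Returning the least consistent even program then $Cons$-learns $R_d$. □

## 4 Results on a single round of improvement

What one round can achieve turns out to depend on how learners behave on functions they do not learn.

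**Definition 9** *A total IIM $N$ $Ex$-settles on $g$ if it changes its mind only finitely often on $g$. It $Bc$-settles on $g$ if $P_N$ makes only finitely many errors on $g$. For $I\in\{Ex,Bc\}$, it is $I$-confident if it $I$-settles on every recursive function.*

For $Ex$ this is the confidence of [13] restricted to recursive inputs, also known as weak confidence, cf. [10]. A total IIM settles on every function it learns.

**Theorem 10** *Let $I\in\{Ex,Bc\}$, and let $\mathcal C$ be a family of recursive cores that contains all finite classes of recursive functions. The following are equivalent.*

*(1) The set $\{d\mid R_d\in\mathcal C\}$ has $UniI$-rank at most $1$.*

*(2) There is an effective list of $I$-confident IIMs such that each class in $\mathcal C$ is $I$-learned by one of them.*

*(3) There is an effective list $L_0,L_1,\dots$ of IIMs such that $L_{k+1}$ $I$-learns every function that $L_k$ does, and each class in $\mathcal C$ is $I$-learned by some $L_k$.*

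No effectivity is assumed of $\mathcal C$. The proof uses two ways of combining learners. The second is the usual argument for uniting confident learners.

**Lemma 11** *Let $I\in\{Ex,Bc\}$, and read "learn", "settle" and "confident" accordingly.*

*(1) From an effective list $N_0,N_1,\dots$ of total IIMs one can compute a total IIM that learns every function learned by all $N_k$, and settles on every function on which at least one $N_k$ settles.*

*(2) From two confident IIMs one can compute a confident IIM that learns every function learned by either.*

*Proof. ad (1).* Let $I=Ex$. On $g[n]$, define the cost of $k$ as $k$ plus the number of mind changes of $N_k$ so far. Return $N_k(g[n])$ for the least $k$ of minimal cost. Only $k\le n$ need be examined.

Suppose some $N_k$ settles on $g$, and let $\mu$ be the least limit of a cost. Only indices up to $\mu$ are ever chosen, and costs never decrease. So the choice stabilizes on the least $k$ with limit cost $\mu$. This $N_k$ settles on $g$, and both claims follow.

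Let $I=Bc$, and put $P_k=P_{N_k}$. Let $\ell(\sigma)$ be the number of errors of $P_0$ within $\sigma$ that are detected in $|\sigma|$ steps. Define $P(\sigma)=v$ if $P_0(\sigma),\dots,P_{\ell(\sigma)}(\sigma)$ all converge to $v$, and leave it undefined otherwise.

If all $P_k$ predict $g$, then $\ell$ is bounded along $g$, so $P$ predicts $g$. Now suppose some $P_k$ makes finitely many errors on $g$. If $P_0$ does too, then so does $P$. Otherwise $\ell$ tends to infinity along $g$, and almost every error of $P$ is an error of $P_k$. By Fact 2, $N_P$ is as required.

*ad (2).* For $Ex$, return on $g[n]$ the amalgam of those of the two current hypotheses that are not seen, within $n$ steps, to contradict $g[n]$. On a recursive $g$ this set converges, and its final members compute subfunctions of $g$. If either IIM learns $g$, one final member computes $g$.

For $Bc$, let $P$ return the first answer given by either predictor. It makes finitely many errors on any recursive $g$. If either predictor predicts $g$, then $P$ is defined on almost all initial segments of $g$ and so predicts $g$. Take $N_P$. □

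*Proof of Theorem 10.* Repeated use of Lemma 11(2) shows that (2) implies (3). Putting $M^k_d=L_k$ shows that (3) implies (1).

Assume (1), witnessed by total meta-IIMs $M^k$. Let $F(e,i)$ say that $\tau_i$ is total and that $S_e$ makes infinitely many mind changes on it. For $Bc$, use errors of $P_{S_e}$ instead of mind changes. This is a $\Pi_2$ predicate.

For each $a$, take $d=d(a)$ from Lemma 8. Case (a) is impossible: a finite $R_d$ belongs to $\mathcal C$, so almost all $M^k_d$ learn it. Hence (b) holds for *every* $a$, whether or not $R_a\in\mathcal C$. In particular, on each recursive function infinitely many $M^k_d$ settle.

Apply Lemma 11(1) to the list $(M^k_{d(a)})_{k\ge k_0}$ and call the result $N^{a,k_0}$. All these IIMs are confident. If $R_a\in\mathcal C$, then almost all $M^k_{d(a)}$ learn $R_{d(a)}=R_a$. So $N^{a,k_0}$ learns $R_a$ for large $k_0$. This proves (2). □

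A very simple class is therefore out of reach, and it remains so in the extended model. Let

$$FS=\{\sigma0^\infty\mid\sigma\in\{0,1\}^*\}.$$

This class is in $Total$, by identification by enumeration [9].

**Theorem 12** *Let $T\in\{extUniEx,UniBc\}$ and let $(M^k)$ be a $1$-array. There is a $d\in Sol(resUniCons)$, with $R_d$ finite or equal to $FS$, such that infinitely many $M^k$ do not $T$-solve $d$.*

*Proof.* We may assume that all $M^k$ are total. Apply Lemma 8 with the predicate $F$ of the preceding proof and a total numbering $\varphi^a$ of $FS$. In case (a) we are done. In case (b), suppose that all $M^k_d$ with $k\ge k_0$ learn $FS$.

For each such $k$, every binary sequence $\sigma$ has a binary extension on which $M^k_d$ makes a new mind change or prediction error, respectively. For $Ex$, the learner converges to different hypotheses on $\sigma00^\infty$ and $\sigma10^\infty$, whatever its hypothesis space. For $Bc$, its predictor returns $0$ on some $\sigma0^y$ and so errs on $\sigma0^y1$.

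Such extensions can be found by search. Addressing every $k\ge k_0$ infinitely often, we build a recursive function $\tau_i$ with $F(M^k_d,i)$ for all $k\ge k_0$. This contradicts (b). □

For $UniEx$, the descriptions of $FS$ have rank $0$ and those of finite classes have rank $1$. By Theorem 12 their union has rank at least $2$.

## 5 Exact rank results

This section contains the main theorem. In outline:

(1) finitely many rounds always reach all solvable problems;

(2) one round never suffices unless none is needed;

(3) the number depends both on the criterion and on the choice of hypothesis spaces.

**Theorem 13** *The values of $\rho$ are as follows, for every $m\ge0$.*

| $I$ | $Ex_m$ | $Total$ | $Cex$ | $Cons$ | $Conf$ | $Ex$ | $Bc$ | $Bc^*$ |
|---|---|---|---|---|---|---|---|---|
| $\rho(resUniI)$ | 3 | 3 | 3 | 2 | 3 | 2 | 3 | 5 |
| $\rho(UniI)$ | 3 | 2 | 2 | 2 | 3 | 2 | 3 | 0 |
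| $\rho(extUniI)$ | 3 | 2 | 2 | 2 | 2 | 2 | 0 | 0 |

In [20] power is gained by relaxing a criterion $J$ to a criterion $I$ while keeping the problems $J$-solvable. The next theorem measures this gain in rounds.

**Theorem 14** *Let $I,J\in\mathbb I$ with $J\subseteq I$. The $UniI$-rank of $\{d\mid R_d\in J\}$ is*

- *$0$, if $I=Bc^*$;*
- *$1$, if $J=Ex_m$ for some $m$ and $I\in\{Ex,Bc\}$;*
- *$3$, if $I=Ex_m$ for some $m$, or if $I=J\in\{Conf,Bc\}$;*
- *$2$, in all other cases.*

For instance, the $Ex_0$-solvable problems need three rounds under every fixed mind change bound, but only one round without a bound.

We first prove the upper bounds and then the lower bounds above $2$. The two theorems are assembled at the end of the section.

### 5.1 Upper bounds

**Proposition 15** *Each entry in Theorem 13 is an upper bound.*

*Proof.* By a theorem of Harrington, one IIM $Bc^*$-learns all recursive functions [7]. For $extUniBc$, as observed in [18], return the code of the input $\sigma$ and interpret it as $\tau_{N(\sigma)}$, where $N$ is a total $Bc$-learner for the core. This gives the zeros.

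Now consider the restricted or basic model, with $\psi=\varphi^d$ or $\psi=\tau$. The IIM $S_e$ $Ex$-learns a total $\varphi^d_i$ iff

- it returns numbers on all initial segments ($\Pi_2$),
- it changes its mind finitely often ($\Sigma_2$), and
- each hypothesis is changed later or is correct ($\Pi_2$).

The analysis for $Ex_m$ is the same, allowing for the initial signs "?". The additional demands of $Ex_m$, $Total$, $Cex$, $Cons$ and $Conf$ are $\Pi_2$. Success on a total $\varphi^d_i$ is $\Sigma_3$ for $Bc$ and $\Sigma_5$ for $Bc^*$.

Totality is $\Pi_2$. So "$S_e$ $I$-learns $R_d$ with respect to $\psi$" is $\Pi_q$, where $q=4$ for $Bc$, $q=6$ for $Bc^*$, and $q=3$ otherwise.

The least such $e$ is thus partial-recursive in $\emptyset^{(q)}$ as a function of $d$. Take $h$ from (R1). The $q$-array $M_d^{k_1,\dots,k_q}=S_{h(d,k_1,\dots,k_q)}$ satisfies $(*)$ for all solvable $d$. For the types in Lemma 7, applying that lemma to the innermost limit gives a $(q-1)$-array. The remaining entries follow from $\rho(extUniI)\le\rho(UniI)$. □

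Definition 4 allows a meta-learner to solve a description by accident and its successor to fail on it. For $UniEx$ even such losses can be avoided.

**Proposition 16** *There is a $2$-array with the following property. Let $A_{k,l}$ be the set of all descriptions that $M^{k,l}$ $UniEx$-solves, and let $A_k=\bigcup_lA_{k,l}$. Then $A_{k,l}\subseteq A_{k,l+1}$, $A_k\subseteq A_{k+1}$, and $\bigcup_kA_k=Sol(UniEx)$.*

*Proof.* Let $S'_e$ be the total version of $S_e$. Let $e(d,k)$ be the least $e$ such that $S'_e$ $Ex$-learns all total $\varphi^d_i$ with $i\le k$. This function is total and computable with an oracle for finiteness of r.e. sets. If $R_d\in Ex$, then $S'_{e(d,k)}$ learns $R_d$ for some $k$. Once this happens, $e(d,k)$ never changes again.

A *protocol* $w$ records a halting oracle computation for $e(d,k)$, with result $e_w$. For each answer "finite" it also records the least stage at which the set in question is completely enumerated. Correctness of $w$ is a $\Pi_2$ statement $G(d,k,w)$, and exactly one $w$ is correct. Put $e_w=0$ for numbers that are not protocols.

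On $f[n]$, let $M^{k,l}_d$ choose the least $w\le l$ for which the longest initial run of instances of $G(d,k,w)$ is verified in $n$ steps. It returns a program for $\tau_p|G(d,k,w)$, where $p=S'_{e_w}(f[n])$, computed by a one-one function of $d,k,w,p$.

If the correct protocol exceeds $l$, all hypotheses are finite and no function is learned. Otherwise the choice stabilizes on the correct protocol, and $M^{k,l}_d$ learns exactly the functions that $S'_{e(d,k)}$ learns. All three claims follow. □

### 5.2 Mind change bounds and constraints on hypotheses

To defeat a $2$-array, each learner $M^{k,l}_d$ gets its own *block* $b=\langle k,l\rangle$ of target functions, marked by $f(0)=b$. Several easy problems are prepared in the block, and the learner is bound to fail on one of them. Posing that problem in every block might make the core unlearnable. So we pose the same alternative for almost all $k$, chosen to be harmful infinitely often.

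**Definition 17** *Let $J\in\mathbb I$ and let $T$ be a uniform type. A trap for $(J,T)$ consists of a number $r$ and, uniformly in a number $b$ and a program for an IIM $N$,*

- *numberings $\theta^0,\dots,\theta^r$, whose total functions all have the value $b$ at $0$;*
- *IIMs $L^0,\dots,L^r$, where $L^j$ $J$-learns the total functions of $\theta^j$ with respect to $\theta^j$;*
- *$\Sigma_1$ statements "$c\ge j$" that define a number $c\le r$, called the colour.*

*It is required that $N$ does not $T$-solve any $d$ with the following three properties:*

- *$\varphi^d_{\langle b,c,i\rangle}=\theta^c_i$ for all $i$;*
- *$\varphi^d_{\langle b,j,i\rangle}$ is a finite subfunction of $\theta^j_i$ for all $i$ and all $j\le r$ other than $c$;*
- *no other $\varphi^d$-program computes a total function with the value $b$ at $0$.*

**Lemma 18** *If there is a trap for $(J,T)$, then no $2$-array $T$-exhausts $Sol(resUniJ)$.*

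*Proof.* Fix a $2$-array and use $d$ by (R3). In block $b=\langle k,l\rangle$, apply the trap to $N=M^{k,l}_d$, and let $c(k,l)$ be the colour. Put

$$c(k)=\limsup_l c(k,l),\qquad \gamma(k)=\min_{k'\ge k}c(k').$$

The function $\gamma$ is non-decreasing and bounded, hence eventually constant and recursive. Moreover $\gamma(k)=c(k)$ for infinitely many $k$.

The statement $\gamma(k)\ge j$ means $\forall k'\ge k\,\exists^\infty l\,[c(k',l)\ge j]$ and is $\Pi_2$. For $j\le r+1$, write it as $\forall x\exists y\,Q(k,j,x,y)$ with $Q$ recursive. For $j\le r$, let $G_j(k,l)$ be the $\Pi_2$ statement

$$\gamma(k)\ge j\ \wedge\ \exists x\le l\,\forall y\,\neg Q(k,j+1,x,y).$$

It is false for $j\ne\gamma(k)$. For $j=\gamma(k)$ it is true for almost all $l$. Using the numberings of block $b$, define

$$\varphi^d_{\langle b,j,i\rangle}=\theta^j_i\,|\,G_j(k,l)\qquad(j\le r),$$

and let all other programs be empty.

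A learner for $R_d$ reads $b=\langle k,l\rangle$ from $f(0)$, runs the IIM $L^{\gamma(k)}$ of that block, and replaces each hypothesis $i$ by $\langle b,\gamma(k),i\rangle$. If the block contains a total function at all, then $G_{\gamma(k)}(k,l)$ holds, and this replacement preserves the functions computed. So $d\in Sol(resUniJ)$.

Finally, take any of the infinitely many $k$ with $\gamma(k)=c(k)$. For infinitely many $l$ we have both $c(k,l)=\gamma(k)$ and $G_{\gamma(k)}(k,l)$. For these $l$, $M^{k,l}$ does not $T$-solve $d$. Thus $(*)$ fails. □

The first and third traps below are adapted from the diagonalizations against single meta-learners in [20, Theorems 20 and 24].

**Proposition 19** *There are traps for*

*(1) $(Ex_0,\ extUniEx_m)$, for every $m$;*

*(2) $(Total,\ resUniCex)$;*

*(3) $(Conf,\ UniConf)$.*

*Proof.* All functions not mentioned are empty.

*ad (1).* Let $r=m+1$. Say that $N$ has *issued $j$ hypotheses* on $\sigma$ if it is defined on all non-empty prefixes of $\sigma$ and, at least $j$ times, returns a number that was not its immediately preceding output.

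Let $\alpha_0=(b)$. Given $\alpha_j$, search for a sequence $\alpha_jv0^y$, $v\in\{0,1\}$, on which $N$ has issued $j+1$ hypotheses. Let $\alpha_{j+1}$ be the first one found. The colour is the largest $j\le r$ for which $\alpha_j$ is defined.

If $\alpha_j$ is defined, put $\theta^j_v=\alpha_jv0^\infty$ for $v\in\{0,1\}$. The IIM $L^j$ computes $\alpha_j$, returns "?" until it reads the value $v$ following $\alpha_j$, and then returns $v$.

Suppose $N$ $Ex_m$-learns both $\theta^c_0$ and $\theta^c_1$. It issues no new hypothesis after $\alpha_c$ on either function. For $c\le m$ this holds because the search failed, and for $c=m+1$ because its mind changes are used up. So it has the same final output on two distinct functions, which is impossible in any hypothesis space.

*ad (2).* Let $r=1$ and $\theta^0_0=\theta^1_0=b^\infty$. Both $L^0$ and $L^1$ always return $0$. Let $c=1$ iff $N$ returns $\langle b,0,0\rangle$ on some initial segment of $b^\infty$.

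Let $d$ be as in Definition 17, so that $b^\infty\in R_d$. If $c=0$, then $N$ never returns the only $\varphi^d$-program for $b^\infty$. If $c=1$, it returns a program for a proper subfunction of $b^\infty$.

*ad (3).* Let $r=1$. Let $c=1$ iff, for some binary $\sigma$, $N(b\sigma)$ is a number that is not conform for $b\sigma$ with respect to $\tau$. Let $\theta^1$ be a total numbering of the functions $b\sigma0^\infty$ with $\sigma$ binary, and let $L^1$ learn them by enumeration. If $c=1$, then $N$ fails on one of them.

For $\theta^0$, let $\alpha_0=(b)$. Given $\alpha_t$, wait until $N(\alpha_t)$, $N(\alpha_t0)$ and $N(\alpha_t1)$ all return numbers. Then let $\alpha_{t+1}=\alpha_tv$, where $v\in\{0,1\}$ is least with $N(\alpha_tv)\ne N(\alpha_t)$, and $v=0$ if there is no such value. Put $\theta^0_0=\bigcup_t\alpha_t$. Whenever $\alpha_t$ is defined, put

$$\theta^0_{2t+1+v}=\alpha_tv2^\infty\,|\,\text{“the wait at }\alpha_t\text{ never ends”}\qquad(v\in\{0,1\}).$$

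The IIM $L^0$ returns $0$ until the value $2$ appears at a positive argument. If this first happens at argument $t+2$, after the value $v$, it returns $2t+1+v$ from then on.

If the wait at $\alpha_t$ never ends, the total functions of $\theta^0$ are $\alpha_t02^\infty$ and $\alpha_t12^\infty$. Both extend $\theta^0_0=\alpha_t$, so $L^0$ $Conf$-learns them. The IIM $N$ returns no number on an initial segment of one of them, and so fails.

Otherwise $\theta^0_0$ is the only total function, and $L^0$ learns it. Suppose $c=0$ and $N$ converges on it to $p$. For large $t$ we then have $N(\alpha_t0)=N(\alpha_t1)=p$. Since $p$ is conform for both sequences, $\tau_p(t+1)$ is undefined. So $N$ fails. □

### 5.3 Behaviourally correct learning

The classical non-union argument [2,4] gives, for each predictor, either a function on which it errs infinitely often or a function of finite support that it does not predict. In general the two kinds cannot be learned together. Below, an r.e. set $W_k$ of arguments is barred from the diagonalization. If $W_k$ is coinfinite, the diagonalization still works. If it is cofinite, both kinds of functions can be predicted together.

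**Proposition 20** $\rho(UniBc)\ge3$.

*Proof.* Fix a $2$-array. By (R3) we may use both the description $d$ and an index for the uniformly r.e. sets $W_k$ defined below. Let $W_{k,s}$ be the part of $W_k$ enumerated in $s$ steps.

*Construction.* For $b=\langle k,l\rangle$, let $P^b$ be the predictor of $M^{k,l}_d$, and let $\alpha^b_0=(b)$. In stage $s$, look for the least $y\le s$ such that

$$P^b(\alpha^b_s0^y)=0\text{ within }s\text{ steps}\quad\text{and}\quad|\alpha^b_s|+y\notin W_{k,s}.$$

If there is one, let $\alpha^b_{s+1}=\alpha^b_s0^y1$. Otherwise let $\alpha^b_{s+1}=\alpha^b_s$.

Call $b$ *active* if the sequence grows infinitely often. This is a $\Pi_2$ property. For active $b$ let $f_b=\bigcup_s\alpha^b_s$. For inactive $b$ let $f_b=\alpha0^\infty$, where $\alpha$ is the final sequence.

Let $Y(k)$ say that $\langle k,l\rangle$ is active for almost all $l$. This is $\Sigma_3$, so we can write it as $\exists w\,Y'(k,w)$ with $Y'\in\Pi_2$. By (R2), define $W_k$ so that

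$$W_k\text{ is cofinite}\iff\exists k'\ge k\ Y(k').$$

Finally put

$$\varphi^d_{\langle b,0,w\rangle}=\Big(\bigcup_s\alpha^b_s\Big)\,\Big|\,Y'(k,w),\qquad \varphi^d_{\langle b,1,s\rangle}=\alpha^b_s0^\infty\,\big|\,(\forall s'\ge s\ \ \alpha^b_{s'}=\alpha^b_s),$$

with all other programs empty. Thus $R_d$ consists of those $f_b$, $b=\langle k,l\rangle$, for which $b$ is inactive or $Y(k)$ holds. *End construction.*

We verify two claims: (i) $R_d\in Bc$, and (ii) $(*)$ fails for $d$.

*ad (i).* The set $K=\{k\mid W_k\text{ is cofinite}\}$ is an initial segment of $\mathbb N$, possibly all of it, and so it is recursive. Define a predictor $P$ on $\sigma$ as follows, where $\sigma(0)=b=\langle k,l\rangle$ and $n=|\sigma|$.

If $k\notin K$, return $0$. In this case $Y(k)$ is false, so $f_b\in R_d$ implies that $b$ is inactive. Then $P$ predicts $f_b$.

If $k\in K$, search for the least $s$ with $|\alpha^b_s|>n$ or $n\in W_{k,s}$. Return $\alpha^b_s(n)$ if it is defined, and $0$ otherwise. The search ends for almost all $n$, because $W_k$ is cofinite.

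Whenever the search ends, the answer is $f_b(n)$. This is clear if $f_b(n)=0$. If $f_b(n)=1$, that value was appended in a stage $s$ with $|\alpha^b_s|\le n$ and $n\notin W_{k,s}$. So the search ends exactly at $s+1$ and returns $1$. By Fact 2, $R_d\in Bc$.

*ad (ii).* Suppose $Y(k)$ holds for infinitely many $k$. For each such $k$ and almost all $l$, the block $b=\langle k,l\rangle$ is active. Then $f_b\in R_d$, and $P^b$ makes infinitely many errors on $f_b$.

Otherwise, for almost all $k$, the set $W_k$ is coinfinite and $b=\langle k,l\rangle$ is inactive for infinitely many $l$. For such a block, $f_b=\alpha0^\infty\in R_d$. Since the sequence never grows beyond $\alpha$, the value $P^b(\alpha0^y)$ is undefined or non-zero for each of the infinitely many $y$ with $|\alpha|+y\notin W_k$. So $P^b$ does not predict $f_b$.

In both cases Fact 2 shows that $(*)$ fails. □

### 5.4 Behaviourally correct learning in the restricted model

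In the restricted model the whole difficulty can be placed in the numbering. The core may even be the class of constant functions.

**Proposition 21** *Let $(I,n)$ be $(Bc,2)$ or $(Bc^*,4)$. For every $n$-array there is a $d\in Sol(resUniI)$, with $R_d=\{b^\infty\mid b\ge0\}$, for which $(*)$ fails with $T=resUniI$.*

*Proof.* We may assume that the array consists of total meta-IIMs, and we use $d$ by (R3). For $b=\langle k_1,\dots,k_n\rangle$, let $p_0,p_1,\dots$ be the hypotheses of $M^{k_1,\dots,k_n}_d$ on $b^\infty$.

For $c\in\{0,1,2\}$, the programs $\langle b,c,j\rangle$, $j\ge0$, form *column $c$* of block $b$. They will compute subfunctions of $b^\infty$, and all other programs will be empty. Call a program *right for $b$* if it computes $b^\infty$ (for $Bc$) or agrees with $b^\infty$ almost everywhere (for $Bc^*$). Programs outside block $b$ are never right for $b$.

Columns $0$ and $1$ offer two ways of learning $b^\infty$, and at most one of them will be spoiled. Column $2$ only ensures that $b^\infty$ belongs to the core.

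*Choice of the column to be spoiled.* Let $X(b)$ be the $\Pi_2$ statement that $p_t$ lies in column $0$ of block $b$ for infinitely many $t$. Put

$$Y(k_1)\iff\begin{cases}\forall^\infty k_2\ X(b),&\text{if }n=2,\\ \forall^\infty k_2\,\exists^\infty k_3\,\forall^\infty k_4\ X(b),&\text{if }n=4.\end{cases}$$

Read from the inside, these quantifiers lead from $\Pi_2$ to $\Sigma_3$, and for $n=4$ on to $\Pi_4$ and $\Sigma_5$. So $Y$ is $\Sigma_{n+1}$. The same holds for the statement $V(k)$ given by $\exists k'\ge k\ Y(k')$. Write $V(k)$ as $\exists w\,Q(k,w)$ with $Q\in\Pi_n$, and define

$$Z_0(b)\iff\exists w\le k_2\ Q(k_1,w),\qquad Z_1(b)\iff\neg V(k_1).$$

Both are $\Pi_{n+1}$. By (R2), write $Z_c(b)$ as $\exists^\infty u\,B_c(b,u)$ with $B_c\in\Pi_{n-1}$.

*Columns $0$ and $1$.* For $c\in\{0,1\}$, let $q_0,q_1,\dots$ be the distinct programs of column $c$ of block $b$ that occur among the $p_t$, in order of first occurrence. Call a program *spoiled* if it equals some $q_u$ and either this list is finite or $B_c(b,u)$ holds.

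Occurrence in the list is $\Sigma_1$ and determines $u$. Finiteness of the list is $\Sigma_2$. Hence being spoiled is $\Sigma_2$ if $n=2$, and $\Pi_3$ if $n=4$. By (R2) we can let each program of the two columns compute a restriction of $b^\infty$ such that it is right for $b$ iff it is not spoiled. Then:

(i) If $Z_c(b)$ is false, almost all programs of column $c$ are right for $b$.

(ii) If $Z_c(b)$ is true and $p_t$ lies in column $c$ for infinitely many $t$, then $p_t$ is spoiled for infinitely many $t$.

*Column $2$.* Let $z=\langle b,2,0\rangle$ and define

$$\varphi^d_z=b^\infty\,|\,(\exists^\infty t\ \ p_t\ne z),\qquad\varphi^d_{\langle b,2,j+1\rangle}=b^\infty\,|\,(\forall t\ge j\ \ p_t=z).$$

If $(p_t)$ converges to $z$, then $z$ computes a finite function and some other program of column $2$ computes $b^\infty$. Otherwise $z$ computes $b^\infty$, and all other programs of column $2$ are finite. In both cases $b^\infty\in R_d$, and:

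(iii) If almost all $p_t$ lie outside columns $0$ and $1$ of block $b$, then $p_t$ is not right for $b$ for infinitely many $t$.

*The description is solvable.* The set of $k$ with $V(k)$ is an initial segment of $\mathbb N$ and so is recursive. On $b^{t+1}$, return $\langle b,1,t\rangle$ if $V(k_1)$ holds, and $\langle b,0,t\rangle$ otherwise. For the column $c$ used, $Z_c(b)$ is false. By (i) this IIM $I$-learns $R_d$ with respect to $\varphi^d$.

*The array fails.* By (ii) and (iii), $M^{k_1,\dots,k_n}_d$ fails on $b^\infty$ whenever

$$(X(b)\wedge Z_0(b))\quad\text{or}\quad(\neg X(b)\wedge Z_1(b)).$$

Suppose $Y(k_1)$ holds for infinitely many $k_1$. For each of them $V(k_1)$ holds, so $Z_0(b)$ holds for almost all $k_2$, independently of any further parameters. Together with $Y(k_1)$ this gives $\exists^\infty k_2\cdots\exists^\infty k_n\,(X(b)\wedge Z_0(b))$.

Otherwise almost all $k_1$ satisfy both $\neg V(k_1)$ and $\neg Y(k_1)$. For these $k_1$ we get $\exists^\infty k_2\cdots\exists^\infty k_n\,(\neg X(b)\wedge Z_1(b))$.

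In either case $(*)$ fails. □

### 5.5 Proofs of the two theorems

*Proof of Theorem 13.* Proposition 15 gives the upper bounds.

For each entry $2$, the description in Theorem 12 is solvable for the type concerned, and a learner for that type is an $extUniEx$-learner. So one round does not suffice.

Lemma 18 and Proposition 19, with the remarks after Lemma 5, give the lower bound $3$ in three groups of cases. Part (1) covers $Ex_m$ in all three models. Part (2) covers $Total$ and $Cex$ in the restricted model. Part (3) covers $Conf$ in the restricted and basic models.

Propositions 20 and 21 give the remaining lower bounds. □

*Proof of Theorem 14.* The value $0$ is Harrington's theorem. The values $3$ follow from Theorem 13 and, for $I=Ex_m$, from Lemma 18 and Proposition 19(1).

For the value $1$, make every IIM total and suppress all its mind changes beyond the first $m+1$. This gives an effective list of $Ex$-confident IIMs covering $Ex_m$, so Theorem 10 applies. The rank is not $0$, by the result on singleton cores cited in Example 6.

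In the remaining cases Theorem 13 gives the upper bound $2$. Use it for $Ex$ if $I=Bc$, for $Cons$ if $I=Conf$, and for $I$ itself otherwise. If $Total\subseteq J$, Theorem 12 gives the lower bound.

This leaves $J=Ex_0$ and $I\in\{Total,Cex,Cons,Conf\}$. It suffices to treat $Cex$ and $Conf$. Suppose a $1$-array exhausts the set. Apply Lemma 8 with

$$R_a=\{\sigma2^\infty\mid\sigma\in\{0,1\}^*\}\in Ex_0$$

and with the predicate $F$ given below. In both cases $F(e,i)$ implies that $S_e$ does not $Ex$-learn $\tau_i$. So (b) holds, and all $M^k_d$ with $k\ge k_0$ $I$-learn $R_a$, for some $k_0$.

*Case $Cex$.* Let $F(e,i)$ say that $\tau_i$ is total and that, on $\tau_i$, the IIM $S_e$ infinitely often returns a $p$ with $\tau_p\not\subseteq\tau_i$. If $N$ $Cex$-learns $R_a$ and $\sigma$ is a non-empty binary sequence, then $\tau_{N(\sigma)}\not\subseteq\sigma$. So we can find a binary extension of $\sigma$ that contradicts $\tau_{N(\sigma)}$.

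*Case $Conf$.* Let $F(e,i)$ be the conjunction of three conditions:

- $\tau_i$ is total and binary;
- $S_e$ returns a conform hypothesis on every non-empty binary sequence;
- infinitely many initial segments $\sigma v$ of $\tau_i$ satisfy $S_e(\sigma v)\ne S_e(\sigma)$ or $S_e(\sigma0)=S_e(\sigma1)$.

This implies failure as in Proposition 19(3). A $Conf$-learner for $R_a$ satisfies the second condition, and for each $\sigma$ we can compute a $v$ as in the third.

Both predicates are $\Pi_2$. Addressing every $k\ge k_0$ infinitely often, we build a recursive binary $\tau_i$ with $F(M^k_d,i)$ for all $k\ge k_0$. This contradicts (b). □

## 6 Conclusions

Uniform learners can be improved step by step, but for none of the types considered does one effective sequence of such steps close a gap between solvability and uniform solvability. For $Ex$ and $Bc$, a sequence that has to handle all finite classes gains nothing from the descriptions and reaches only confidently learnable classes.

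A small, fixed number of nested rounds always closes the gap. This number is not monotone in the learning power of the criterion. Along $Ex_0\subset Cons\subset Conf\subset Ex\subset Bc\subset Bc^*$ it takes the values $3,2,3,2,3,0$ in the basic model. The hypothesis space matters most for $Bc^*$, where prescribing it raises the number from zero to five.

Two refinements are not settled here. Theorem 10 does not cover families that omit some finite classes. Also, the entirely lossless exhaustion of Proposition 16 has been established only for $UniEx$.
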